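# Peak-to-Peak Guarantees for $\mathcal H_2$-Optimal and $\varepsilon$-Optimal Output Control under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\varepsilon$-optimal output-feedback controller of the invariant ellipsoids method belongs to a one-parameter Riccati family whose endpoint is the $\mathcal H_2$-optimal (LQG) controller. We ask how far the true peak-to-peak gain of these controllers can be from the best gain attainable by linear time-invariant controllers of any order. The plants are continuous-time, satisfy the standard regularity assumptions, and have $n$ states and $k$ regulated outputs. Peaks are measured in the Euclidean norm. We prove that LQG loses at most a factor of order $n\sqrt\kappa\,\log(2n/\kappa)$, where $\kappa=\min(k,n)$. For $k\ge4$ this order is attained, even by the best member of the family. The $\varepsilon$-optimal member has no such guarantee: for plants of order two, it can be worse than no control by an arbitrarily large factor.

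**Index Terms:** Bounded disturbances, invariant ellipsoids, LQG control, output feedback, peak-to-peak gain, system norms.

## I. Introduction

The effect of persistent bounded disturbances on a linear system is measured by its peak-to-peak gain. Minimizing this gain is the $L_1$-optimal control problem [2], [3], whose solutions need not be finite-dimensional. The invariant ellipsoids method [4], [5] minimizes a tractable upper bound instead.

Peregudin and Furtat [1] introduced one such bound, the $\varepsilon$-norm, and found the output-feedback controller that minimizes it. A discrete-time version appears in [6]. The controller is given by two Riccati equations with a parameter $\alpha>0$, and it tends to the LQG controller as $\alpha\to0$. Section V-B of [1] assigns the $\varepsilon$-optimal controller to bounded disturbances and the LQG controller to disturbances of finite energy.

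That comparison rests on the bounds that the two controllers minimize. Ellipsoidal bounds can be very loose for a fixed system [7], [8], but a loose bound may still select a good controller. We therefore ask a different question: *which members of this Riccati family have a true peak-to-peak gain close to the optimum, and how close?* We know of no earlier treatment of it. The closest results are the comparisons of system norms in [9]–[11], from which one can derive a factor $O(n^2)$ for LQG (Section IV).

The paper makes three contributions:

- Under the assumptions of [1], the LQG controller is within a factor $O(n\sqrt\kappa\log(2n/\kappa))$ of the best linear time-invariant controller.
- For $k\ge4$, this order cannot be improved by any choice of $\alpha$. The worst-case loss has order $n\log n$ for fixed $k\ge 4$, and $n^{3/2}$ for $k\ge\max(n,4)$.
- The choice of $\alpha$ that minimizes the $\varepsilon$-norm has unbounded loss for $n=2$, $k=4$. The same holds for every controller whose $\varepsilon$-norm is within a fixed factor of the minimum.

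Section II develops the norm estimates, and Section III applies them to control. Section IV relates the results to earlier work. Sections V and VI contain a discussion and the conclusion. All proofs are in the Appendix.

### A. Notation

The Euclidean norm is $|\cdot|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$. The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants.

A stable system is identified with its impulse response $H$, a finite matrix measure on $[0,\infty)$. An atom at $0$ is a feedthrough term. We write $\hat H$ for the transfer function and $H_I$ for the restriction of $H$ to an interval $I$. Products denote series connections.

The adjoint $H^\sim$ has impulse response $H(-t)^*$, and $[\,\cdot\,]_+$ restricts an impulse response to $t\ge0$. A stable system $U$ is *inner* if $U^\sim U=I$, and $V$ is *co-inner* if $V^\top$ is inner. Throughout,
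$$\kappa=\min(k,n),\qquad \Phi(n,k)=n\sqrt\kappa\,\log(2n/\kappa).$$

## II. Analysis: Causal Parts and System Norms

### A. Preliminaries on System Gains

For a real system $H$, the peak-to-peak and impulse-to-integral gains are
$$\|H\|_{\infty,\infty}=\sup_{|c|=1}\int|H(dt)^\top c|,\qquad \|H\|_{1,i}=\|H^\top\|_{\infty,\infty}.$$
For strictly proper $H$, both are bounded by the $\varepsilon$-norm of [1]:
$$\|H\|_{\varepsilon(\alpha)}^2=\frac1\alpha\int_0^\infty e^{\alpha t}\|H(t)\|_F^2\,dt,\qquad \|H\|_\varepsilon=\inf_{\alpha>0}\|H\|_{\varepsilon(\alpha)}.$$
If $H$ has a feedthrough term, we set $\|H\|_\varepsilon=\infty$.

For complex $H$, let $\gamma(H)=\sup\int|H(dt)^*c|$, with the supremum over complex unit vectors $c$. Multiplying $H(dt)$ by $e^{-i\omega t}$ does not change $\gamma(H)$. For real $H$,
$$\|H\|_{\mathcal H_\infty}\le\gamma(H)\le\sqrt2\,\|H\|_{\infty,\infty}.\tag{1}$$
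The first inequality also holds for complex $H$.

We use two known facts, in forms suited to our purpose. The first contains the norm comparison of [9], [10]. The second is the averaging argument behind the "little" Grothendieck theorem [15].

**Proposition 1.** *Let $G$ be a stable rational system, possibly complex, of order at most $\nu$, with $\|G\|_{\mathcal H_\infty}\le1$. It has a realization $(A,B,C,D)$ for which both factors of*
$$\rho(t)=\|Ce^{At}\|_F\,\|e^{At}B\|_F$$
*are nonincreasing, $\int_0^\infty\rho\le\nu$, and $\|G(t)\|_{\rm nuc}\le\rho(t/2)$ for $t>0$. Consequently, every real stable system $H$ of order at most $\nu$ satisfies*
$$\|H\|_{\infty,\infty}\le(2\nu+1)\|H\|_{\mathcal H_\infty}.\tag{2}$$

**Proposition 2.** *Let $H$ have at most $k$ outputs. For every matrix $Z$ of compatible size,*
$$\int\|H(dt)^*Z\|_F\le\sqrt3\,\gamma(H)\|Z\|_F.\tag{3}$$
*For disjoint intervals $I_1,\dots,I_J$,*
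$$\sum_{j=1}^J\gamma(H_{I_j})\le\sqrt{3\min(J,k)}\;\gamma(H).\tag{4}$$

### B. An Upper Bound for Causal Parts

The LQG closed loop can be recovered from any other closed loop by taking a causal part. The following theorem bounds this operation.

**Theorem 1.** *Let $U$ and $V$ be stable rational systems of order at most $n$, each with $\mathcal H_\infty$-norm at most $1$. Every real stable system $T$ of compatible size with at most $k$ outputs satisfies*
$$\big\|[U^\sim TV^\sim]_+\big\|_{\mathcal H_\infty}\lesssim\sqrt\kappa\,\log(2n/\kappa)\,\|T\|_{\infty,\infty}.$$

The order of $T$ does not enter the bound. This allows a comparison with controllers of any order.

### C. A Lower Bound for Orthogonal Projections

For a square inner $U$, the map
$$\Pi H=H-U[U^\sim H]_+$$
is the orthogonal projection onto $\mathcal H_2\ominus U\mathcal H_2$. It cannot increase energy, but it can greatly increase the peak-to-peak gain.

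**Proposition 3.** *Let $d,m\ge1$ and $N\ge2$ be integers. There are real rational systems $U$ and $H$ with the following properties.*

1. *$U$ is square and inner, of size $d+1$ and order at most $2Nd+m$, with $\hat U(\infty)=I$. Its minimal state matrix is cyclic.*
2. *$H$ is a stable strictly proper column, and*
$$\|H\|_{\infty,\infty}\le\sqrt d,\qquad \|\Pi H\|_{\infty,\infty}\gtrsim m\,d\log N.$$

Each factor has its own source. An all-pass section of order $N$ can have an overshoot of order $\log N$. Overshoots in $d$ orthogonal directions can be aligned if they occur on different time scales. Finally, $m$ slow sections reverse the sign of the accumulated overshoot $m$ times.

## III. Synthesis: Output-Feedback Control

### A. The Riccati Family

Consider the plant
$$\dot x=Ax+B_1w+B_2u,\qquad y=C_1x+D_1w,\qquad z=C_2x+D_2u.\tag{5}$$
We adopt the assumptions of [1]:

- $(A,B_2)$ is stabilizable and $(C_1,A)$ is detectable;
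- $(A,B_1)$ is controllable and $(C_2,A)$ is observable;
- $B_1D_1^\top=0$ and $C_2^\top D_2=0$;
- $D_1D_1^\top$ and $D_2^\top D_2$ are invertible.

Let $\mathcal P(n,k)$ be the class of such plants with at most $n$ states and at most $k$ regulated outputs. In the formulas below, $y$ and $u$ are rescaled so that $D_1D_1^\top=I$ and $D_2^\top D_2=I$.

A *controller* is a proper, finite-dimensional, linear time-invariant system that internally stabilizes (5). Its order is unrestricted. Let $T$ denote the closed loop from $w$ to $z$, and put
$$\gamma_{\rm opt}=\inf\|T\|_{\infty,\infty},$$
with the infimum over all controllers.

Call $\alpha\ge0$ *admissible* if, for $A_\alpha=A+\frac\alpha2I$, the pair $(A_\alpha,B_2)$ is stabilizable and $(C_1,A_\alpha)$ is detectable. For such $\alpha$, let $X$ and $Y$ be the stabilizing solutions of
$$XA_\alpha+A_\alpha^\top X-XB_2B_2^\top X+C_2^\top C_2=0,$$
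$$A_\alpha Y+YA_\alpha^\top-YC_1^\top C_1Y+B_1B_1^\top=0.$$
Set $K=-B_2^\top X$ and $L=-YC_1^\top$. Denote by $T_\alpha$ the closed loop with the controller
$$\dot{\hat x}=A\hat x+B_2u+L(C_1\hat x-y),\qquad u=K\hat x.$$

The value $\alpha=0$ gives the LQG controller. For $\alpha>0$ we obtain the controller of [1, Theorem 8], with $X=\alpha Q_\alpha$ and $Y=\alpha P_\alpha$ in the notation used there. The $\mathcal H_2$ theory [12, Ch. 14], applied to the plant with state matrix $A_\alpha$, gives
$$\alpha\|T_\alpha\|_{\varepsilon(\alpha)}^2=\operatorname{trace}(B_1^\top XB_1)+\operatorname{trace}(KYK^\top).\tag{6}$$
The *$\varepsilon$-optimal controller* uses a value of $\alpha$ that attains $\varepsilon_*=\inf_{\alpha>0}\|T_\alpha\|_{\varepsilon(\alpha)}$.

**Remark 1.** The shift need not preserve stabilizability or detectability, so admissibility is a real restriction. This qualifies Propositions 5 and 7 of [1]. Every $\alpha$ is admissible if $(A,B_2)$ is controllable and $(C_1,A)$ is observable.

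**Problem 1.** *Find the worst case over $\mathcal P(n,k)$ of the ratio $\|T_\alpha\|_{\infty,\infty}/\gamma_{\rm opt}$ for $\alpha=0$, for the best admissible $\alpha$, and for the $\varepsilon$-optimal $\alpha$.*

### B. The Guarantee of the $\mathcal H_2$-Optimal Controller

**Theorem 2 (Main result, upper bound).** *Every plant in $\mathcal P(n,k)$ satisfies*
$$\|T_0\|_{\infty,\infty}\lesssim\Phi(n,k)\,\gamma_{\rm opt}.$$

The constant does not depend on pole locations, on degrees of controllability and observability, or on the numbers of disturbances, controls and measurements.

**Theorem 3 (Main result, lower bound).** *For all $n\ge1$ and $k\ge4$, some plant in $\mathcal P(n,k)$ satisfies*
$$\|T_\alpha\|_{\infty,\infty}\gtrsim\Phi(n,k)\,\gamma_{\rm opt}\qquad\text{for every admissible }\alpha\ge0.$$

The plant constructed for Theorem 3 has one slow stable mode that is neither controlled nor measured. Its only role is to keep the admissible $\alpha$ small. It is not needed for the statement about $T_0$.

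**Remark 2.** Transposing the plant transposes $T_0$. Hence the same LQG controller is within a factor $O(\Phi(n,\ell))$ of the optimal impulse-to-integral gain, where $\ell$ is the number of disturbance inputs.

**Remark 3.** Applying Theorem 2 to the shifted plant gives, for every admissible $\alpha$,
$$\|e^{\alpha t/2}T_\alpha\|_{\infty,\infty}\lesssim\Phi(n,k)\,\|e^{\alpha t/2}T\|_{\infty,\infty}.$$
Here $T$ is any closed loop with all its eigenvalues in $\operatorname{Re}s<-\alpha/2$. Thus each member of the family is approximately optimal for an exponentially weighted gain.

### C. The $\varepsilon$-Optimal Controller

Consider the following plant, with $N\ge2$ and $R=N^5$:
$$\begin{aligned}\dot x_1&=-Rx_1+Rw_1+u_1,& y_1&=x_1+w_3,\\ \dot x_2&=-x_2+w_2+u_2/N,& y_2&=x_2+w_4,\end{aligned}\qquad z=(x_1,x_2,u_1,u_2).\tag{7}$$
It belongs to $\mathcal P(2,4)$, and every $\alpha$ is admissible.

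**Theorem 4.** *For the plant (7), the following statements hold.*

1. *The zero controller gives $\|T\|_{\infty,\infty}\le\sqrt2$, and the LQG controller gives $\|T_0\|_{\infty,\infty}\lesssim1$.*
2. *The $\varepsilon$-optimal controller exists.*
3. *Let $M\ge1$, and let $N$ be sufficiently large in terms of $M$. Every controller with $\|T\|_\varepsilon\le M\varepsilon_*$ gives $\|T\|_{\infty,\infty}\ge N/6$.*

The fast mode is harmless, but it contributes a term of order at least $R/\alpha$ to the squared $\varepsilon(\alpha)$-norm. Reducing this term requires a large $\alpha$. The same $\alpha$ then forces the slow mode to decay quickly, which takes a large control signal.

## IV. Comparison with Known Results

Table I lists the worst-case ratios. Stars mark the results of this paper. The sharp orders assume $k\ge4$.

**Table I.** Worst case of $\|T\|_{\infty,\infty}/\gamma_{\rm opt}$ over $\mathcal P(n,k)$.

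| Controller | Ratio |
|---|---|
| $\mathcal H_\infty$-optimal up to a fixed factor, of order $n$ | $O(n)$ |
| LQG, by classical estimates | $O(n^2)$ |
| LQG ⋆ | $\Theta(n\sqrt\kappa\log(2n/\kappa))$ |
| Best member of the Riccati family ⋆ | $\Theta(n\sqrt\kappa\log(2n/\kappa))$ |
| $\varepsilon$-optimal ⋆ | unbounded for $n=2$, $k=4$ |

### A. Comparison with classical norm estimates

The first row follows directly from (1) and (2), as in the comparison of Boyd and Doyle [9]. For the second row, Nehari's theorem and the Hankel singular value bound [11] give Theorem 1 with the factor $O(n)$. An application of (2) then costs another factor $O(n)$.

Theorem 2 lowers $n^2$ to at most $n^{3/2}$. Theorem 3 shows that the Riccati family cannot match the $O(n)$ guarantee of $\mathcal H_\infty$ design.

Several ingredients of the lower bound are classical. The logarithmic overshoot uses Fejér's polynomials [14]. Widely separated time constants with alternating signs are a familiar source of extremal examples; see the notes on impulse response peaks in [13].

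### B. Comparison with the invariant ellipsoids method

The examples in [7], [8] show that an ellipsoidal bound can greatly overestimate the gain of a given system. Theorem 4 shows that minimizing the bound can make the true gain arbitrarily large, however the minimization is carried out.

For four outputs, the $*$-norm of [4] satisfies $\|T\|_*\le\|T\|_\varepsilon\le2\|T\|_*$. Theorem 4 therefore also applies to strictly proper controllers that minimize the $*$-norm up to a fixed factor.

None of this contradicts the optimality of the controller of [1] for the $\varepsilon$-norm.

## V. Discussion

The results suggest a change in the search over $\alpha$: include $\alpha=0$, and compare candidates by their true gain. The selected controller then inherits the guarantee of Theorem 2. If the $\varepsilon$-optimal value is also a candidate, the result is never worse than the design of [1].

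The proof of Theorem 2 uses only the representation (9) below. It therefore covers the LQ regulator, with $V=I$, and the Kalman filter, with $U=I$. In the second case the competitors add a stable filter of the innovations to the Kalman estimate. Applying the bound to one error direction at a time gives a factor $O(n\log 2n)$, however many outputs are estimated.

The benchmark throughout is linear and time-invariant. Nonlinear controllers can do better [16], and no comparison with them is claimed. The lower bound is not proved for $k=2,3$, and the constants have not been optimized. The extremal plants are stiff, so they say little about typical performance.

## VI. Conclusion

Against linear time-invariant controllers, the worst-case peak-to-peak loss of LQG on $\mathcal P(n,k)$ has order $n\sqrt\kappa\log(2n/\kappa)$ for $k\ge4$. No other member of the Riccati family of [1] improves this order. Selecting the member by its $\varepsilon$-norm forfeits the guarantee, already for plants of order two.

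## Appendix: Proofs of Propositions and Theorems

### A. Proofs for Section II – Analysis

**Proof of Proposition 1.** The bounded real lemma (see, e.g., [13]; it also holds for complex data) gives a minimal realization with
$$\begin{bmatrix}A+A^*&B&C^*\\B^*&-I&D^*\\C&D&-I\end{bmatrix}\preceq0.$$
Schur complements of two principal submatrices give
$$A+A^*+C^*C\preceq0,\qquad A+A^*+BB^*\preceq0.$$
Hence $\|e^{At}\|\le1$, so both factors of $\rho$ are nonincreasing. Both Gramians are at most $I$, so each factor has squared integral at most $\nu$. The Cauchy–Schwarz inequality gives $\int\rho\le\nu$.

The factorization $G(t)=(Ce^{At/2})(e^{At/2}B)$ gives the nuclear norm bound. Integrating it and adding $\|D\|\le1$ proves (2). ∎

**Proof of Proposition 2.** Let $\epsilon$ be a vector of independent random signs. For vectors $x_i$, the variable $S=|\sum\epsilon_ix_i|$ satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By Hölder's inequality, $(\sum|x_i|^2)^{1/2}\le\sqrt3\,\mathbb ES$. Therefore
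$$\int\|H(dt)^*Z\|_F\le\sqrt3\,\mathbb E\int|H(dt)^*Z\epsilon|\le\sqrt3\,\gamma(H)\,\mathbb E|Z\epsilon|\le\sqrt3\,\gamma(H)\|Z\|_F.$$

Let the unit vector $c_j$ attain $\gamma(H_{I_j})$. The left side of (4) is at most $\int\|H(dt)^*Z\|_F$, both for $Z=[c_1,\dots,c_J]$ and for $Z=I$. Now apply (3). ∎

For Theorem 1, fix a stable rational $G$ of order at most $\nu$ with $\|\hat G(i\xi)\|_{\rm nuc}\le1$ for all real $\xi$. Take the realization and the function $\rho$ of Proposition 1, and define
$$\Lambda(H)=\iint_{t\le\tau}\operatorname{trace}\big(G(dt)^*H(d\tau)\big).$$

**Lemma 1.** *If $H$ is supported in $[a,2a]$ with $a>0$, then*
$$|\Lambda(H)|\lesssim\gamma(H)\log\big(2+a\rho(a/4)\big).$$

**Proof of Lemma 1.** Let $f$ be the scalar measure $\operatorname{trace}(G^\sim H)$. It is supported in $(-\infty,2a]$, and $\Lambda(H)=f([0,2a])$. Its Fourier transform satisfies
$$|\hat f(i\xi)|\le\|\hat G(i\xi)\|_{\rm nuc}\,\|\hat H(i\xi)\|\le\gamma(H).$$

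Put $h=a/(2+a\rho(a/4))$, so that $h\le a/2$. Let $\psi$ be the continuous trapezoid that vanishes outside $[0,3a]$ and equals $1$ on $[h,2a]$. Then
$$\Lambda(H)=\int\psi\,df+\int_{[0,h]}(1-\psi)\,df.$$

The Fourier transform of $\psi$ is bounded in modulus by $\min\{3a,\ 2/|\xi|,\ 3/(h\xi^2)\}$. Its $L_1$-norm is therefore $\lesssim\log(a/h)$. By Parseval's formula, the first integral is $\lesssim\gamma(H)\log(a/h)$.

For $\sigma\in[0,h]$, the measure $f$ has the density
$$f(\sigma)=\int\operatorname{trace}\big(G(\tau-\sigma)^*H(d\tau)\big),$$
in which $\tau-\sigma\ge a/2$. For $t\ge a/2$, write $G(t)=Z\,e^{A(t-a/4)}B$ with $Z=Ce^{Aa/4}$. Monotonicity and (3) give
$$|f(\sigma)|\le\|e^{Aa/4}B\|_F\int\|H(d\tau)^*Z\|_F\le\sqrt3\,\rho(a/4)\,\gamma(H).$$
Since $h\rho(a/4)\le1$, the second integral is at most $\sqrt3\,\gamma(H)$ in modulus. ∎

**Proof of Theorem 1.** We first bound $\Lambda(H)$ for an arbitrary $H$ with at most $k$ outputs.

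*Step 1: a partition.* Set $a_0=0$. Let $a_{j+1}$ be the smallest $b\ge2a_j$ with $\int_{a_j}^b\rho(t/8)\,dt\ge1$. If there is none, set $a_{j+1}=\infty$ and stop. Write
$$I_j=[a_j,a_{j+1}),\qquad \mu_j=\int_{I_j}\rho(t/8)\,dt.$$
We have $\sum\mu_j\le8\nu$, and $\mu_j\ge1$ except possibly on the last interval. Hence $\sum_j(1+\mu_j)\le17\nu$.

Since $I_j\supset[a_j,2a_j)$, monotonicity gives $a_j\rho(a_j/4)\le\mu_j$. By construction, each $j$ satisfies $a_{j+1}=2a_j$ or $\mu_j\le1$.

*Step 2: one interval.* We claim that
$$|\Lambda(H_{I_j})|\lesssim\gamma(H_{I_j})\log(2+\mu_j).\tag{8}$$
If $a_{j+1}=2a_j$, this is Lemma 1. Otherwise $\mu_j\le1$. Let $\delta_{a_j}$ be the unit mass at $a_j$. Fubini's theorem gives
$$\Lambda(H_{I_j})=\Lambda\big(H(I_j)\,\delta_{a_j}\big)+\int_{I_j}\operatorname{trace}\big(G(t)^*H([t,a_{j+1}))\big)\,dt.$$
Both $H(I_j)$ and $H([t,a_{j+1}))$ have spectral norm at most $\gamma(H_{I_j})$.

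The first term is $\lesssim\gamma(H_{I_j})$. This follows from Lemma 1 if $a_j>0$, and from $\|D\|_{\rm nuc}\le1$ if $a_j=0$. The second term is at most $\gamma(H_{I_j})\int_{I_j}\rho(t/2)\,dt\le\gamma(H_{I_j})$ in modulus. This proves (8).

*Step 3: summation.* For an integer $l\ge0$, at most $17\nu2^{-l}$ indices satisfy $1+\mu_j\ge2^l$. By (8) and (4),
$$|\Lambda(H)|\lesssim\sum_{l\ge0}\ \sum_{j:\,1+\mu_j\ge2^l}\gamma(H_{I_j})\lesssim\gamma(H)\sum_{l\ge0}\sqrt{\min(k,\,17\nu2^{-l})}.$$
Take $\nu=2n$. The terms with $2^l\le34n/\kappa$ are each $\lesssim\sqrt\kappa$, and there are $\lesssim\log(2n/\kappa)$ of them. The remaining terms sum to $\lesssim\sqrt\kappa$. Thus
$$|\Lambda(H)|\lesssim\sqrt\kappa\,\log(2n/\kappa)\,\gamma(H).$$

*Step 4: conclusion.* Let $Q=[U^\sim TV^\sim]_+$. Fix a real $\omega$ and complex unit vectors $v_1,v_2$, and take
$$\hat G(s)=\hat U(s+i\omega)\,v_1v_2^*\,\hat V(s+i\omega),\qquad H(dt)=e^{-i\omega t}\,T(dt).$$
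The system $G$ has order at most $2n$. On the imaginary axis, $\hat G$ has rank at most one and norm at most one, so its nuclear norm is at most one. Cyclicity of the trace gives $\Lambda(H)=v_1^*\hat Q(i\omega)v_2$. Step 3 and (1) complete the proof. ∎

**Proof of Proposition 3.**

*Step 1: an overshoot.* With $\zeta=1/(1+s)$, define
$$\hat F(s)=\sum_{j=1}^{N-1}\frac{\zeta^{N-j}-\zeta^{N+j}}{j},\qquad \hat E(s)=\zeta^N.$$
We use the classical bound $|\sum_{j<N}j^{-1}\sin j\varphi|\le\operatorname{Si}(\pi)<2$ [14]. Since $|\zeta|\le1$ on the imaginary axis, the maximum principle gives $\|F\|_{\mathcal H_\infty}<4$. Also $\hat F(0)=\hat F(\infty)=0$.

Let $\Gamma_j$ be the partial sums of independent standard exponential variables, and let $\Gamma_N'$ be an independent copy of $\Gamma_N$. The density of $\Gamma_j$ has Laplace transform $\zeta^j$. Hence
$$\ell_N:=\iint_{t\le\tau}F(t)E(\tau)\,dt\,d\tau=\sum_{j=1}^{N-1}\frac1j\Pr\big(\Gamma_{N-j}\le\Gamma_N'<\Gamma_{N+j}\big).$$
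The differences $\Gamma_N'-\Gamma_{N-j}$ and $\Gamma_{N+j}-\Gamma_N'$ have mean $j$ and variance at most $3N$. By Chebyshev's inequality, each probability is at least $1-6N/j^2$, which exceeds $1/2$ for $j\ge4\sqrt N$. All terms are positive, so $\ell_N\gtrsim\log N$ for every $N\ge2$.

*Step 2: alignment of $d$ overshoots.* For $i=1,\dots,d$, put
$$\hat p_i(s)=\tfrac15\hat F(\theta^is),\qquad \hat H_i(s)=\hat E(\theta^is),$$
and let $H_{d+1}=0$. Each $H_i$ with $i\le d$ is a probability density, so $\|H\|_{\infty,\infty}\le\sqrt d$.

Since $\hat F$ vanishes at $0$ and $\infty$, we can choose $\theta$ so large that, at each frequency, at most one of the numbers $|5\hat p_i|^2$ exceeds $1/d$. Then $\sum_{i\le d}|\hat p_i|^2\le17/25$ on the imaginary axis.

Scalar spectral factorization supplies an entry $p_{d+1}$ that makes the column $p$ inner. All its entries have the common denominator $\prod_i(1+\theta^is)^{2N-1}$, so $p$ has order at most $2Nd$. The integral $\ell_N$ is invariant under time scaling. Thus the scalar function $q=[p^\sim H]_+$ satisfies
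$$\hat q(0)=d\,\ell_N/5\gtrsim d\log N.$$

Take a minimal realization $\hat p=v+C_0(sI-A_0)^{-1}b_0$ with observability Gramian $I$. Since $p$ is inner, $|v|=1$ and $b_0=-C_0^\top v$ [12, Ch. 13]. Hence
$$\hat U_0=I-C_0(sI-A_0)^{-1}C_0^\top$$
is square and inner, and $U_0v=p$. The matrix $A_0$ is cyclic, because it is controllable from one input.

*Step 3: sign reversals.* For small $\eta>0$, put
$$\lambda_j=\eta^{2j},\qquad \hat\beta(s)=\prod_{j=1}^m\frac{s-\lambda_j}{s+\lambda_j},\qquad U=U_0\big(I+(\beta-1)vv^\top\big).$$
The cascade realization of $U$ is block triangular, with diagonal blocks $A_0,-\lambda_1,\dots,-\lambda_m$. For small $\eta$ these blocks are cyclic and have disjoint spectra. So the state matrix is cyclic, and it remains so after reduction to a minimal realization. This proves property 1.

Write $r=[U_0^\sim H]_+$ and $q_\beta=[\beta^\sim q]_+$. Since $v^\top r=q$,
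$$\Pi H=H-U_0(I-vv^\top)r-p\,\beta\,q_\beta.$$
The first two terms do not depend on $\eta$.

The map $q\mapsto q_\beta$ is the composition of the $m$ maps
$$q(t)\mapsto q(t)-2\lambda_j\int_0^\infty e^{-\lambda_j\tau}q(t+\tau)\,d\tau.$$
Choose $\epsilon>0$ such that the norm $\int_0^\infty e^{\epsilon t}|q(t)|\,dt$ is finite. In this norm, the $j$th map differs from the identity by at most $2\lambda_j/\epsilon$. Thus $\hat q_\beta\to\hat q$ uniformly on $\operatorname{Re}s\ge0$ as $\eta\to0$.

Let $c=\hat p(0)$, which is a unit vector, and let $g=c^\top\Pi H$. Put $\sigma_j=\eta^{2j+1}$ for $j=0,\dots,m$. As $\eta\to0$, we have $\sigma_j\to0$ and $\hat\beta(\sigma_j)\to(-1)^j$. Therefore
$$\sum_{j=1}^m|\hat g(\sigma_j)-\hat g(\sigma_{j-1})|\longrightarrow2m\,\hat q(0).$$
The sum is at most $\int|g(t)|\,dt$, because $\sum_j|e^{-\sigma_jt}-e^{-\sigma_{j-1}t}|\le1$. For small $\eta$, it follows that $\|\Pi H\|_{\infty,\infty}\ge m\,\hat q(0)\gtrsim md\log N$. ∎

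### B. Proofs for Section III – Output-Feedback Control

**Proof of Theorem 2.** Take $K$ and $L$ for $\alpha=0$, and define
$$\hat U=D_2+(C_2+D_2K)(sI-A-B_2K)^{-1}B_2,$$
$$\hat V=D_1+C_1(sI-A-LC_1)^{-1}(B_1+LD_1).$$
We use the following standard facts [12, Chs. 12 and 14]. The system $U$ is inner and $V$ is co-inner. Every closed loop has the form
$$T=T_0+UQV,\qquad\text{with }Q\text{ stable and }[U^\sim T_0V^\sim]_+=0.\tag{9}$$

It follows that $Q=[U^\sim TV^\sim]_+$. By Theorem 1 and (1),
$$\|T_0\|_{\mathcal H_\infty}\le\|T\|_{\mathcal H_\infty}+\|Q\|_{\mathcal H_\infty}\lesssim\sqrt\kappa\,\log(2n/\kappa)\,\|T\|_{\infty,\infty}.$$
The system $T_0$ has order at most $2n$. Apply (2) and take the infimum over $T$. ∎

**Proof of Theorem 3.** For $n<16$, the quantity $\Phi(n,k)$ is bounded, and any first-order plant in $\mathcal P(n,k)$ will do. For $n\ge16$, take $U$ and $H$ from Proposition 3 with
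$$d=\lceil\kappa/16\rceil,\qquad N=\lfloor n/(4d)\rfloor,\qquad m=\lfloor n/2\rfloor-1.$$
Then $N\ge\max(2,\lfloor n/\kappa\rfloor)$, so $N^3\ge2n/\kappa$. Moreover,
$$2Nd+m+1\le n,\qquad d+3\le k,\qquad \|\Pi H\|_{\infty,\infty}\gtrsim\sqrt d\;\Phi(n,k).\tag{10}$$

*Step 1: the plant.* Choose a minimal realization
$$\hat U=I-C(sI-A_U)^{-1}C^\top,\qquad A_U+A_U^\top+C^\top C=0.$$
The space $\mathcal H_2\ominus U\mathcal H_2$ consists of the functions $Ce^{A_Ut}x$. Hence $(\Pi H)(t)=-Ce^{A_Ut}b$ for some $b\ne0$.

Put $A=-A_U^\top$, $B_2=C^\top$ and $K_0=-C$, so that $A+B_2K_0=A_U$. Since $A$ is cyclic, there is a row $c_2$ with $(c_2,A)$ observable. For $\delta>0$, consider
$$\dot x=Ax+bw_1+\delta w_2+B_2u,\qquad y=x+\delta w_3,\qquad z=(\delta c_2x,\ u).\tag{11}$$
This plant satisfies all the assumptions and has $d+2$ regulated outputs.

*Step 2: a good controller.* Let $Q=[U^\sim H]_+$, with a stable realization $(A_Q,B_Q,C_Q,0)$, and let $b^+=b^\top/|b|^2$. Use the controller
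$$\xi=\chi+B_Qb^+y,\qquad \dot\chi=A_Q\xi-B_Qb^+(Ay+B_2u),\qquad u=K_0y+C_Q\xi.$$
For $\delta=0$, the closed loop is
$$\dot\xi=A_Q\xi+B_Qw_1,\qquad \dot x=A_Ux+B_2C_Q\xi+bw_1.$$
It is stable, and its map from $w_1$ to $u$ is $\Pi H+UQ=H$.

The closed-loop state matrix does not depend on $\delta$. The other closed-loop matrices change by $O(\delta)$. Thus $\gamma_{\rm opt}\le\sqrt d+O(\delta)$.

*Step 3: the LQG controller.* At $\delta=0$, the control Riccati equation has the stabilizing solution $X=I$. By continuity of stabilizing solutions, the LQG gain $K$ tends to $K_0$ as $\delta\to0$.

Let $e=x-\hat x$. For the observer gain $-\delta^{-1}I$, the map $w\mapsto e$ has squared $\mathcal H_2$-norm $O(\delta)$. The Kalman filter does at least as well. The LQG loop satisfies
$$\dot x=(A+B_2K)x-B_2Ke+bw_1+\delta w_2,\qquad u=K(x-e).$$
Its impulse response from $w_1$ to $u$ therefore tends in $L_2$ to $K_0e^{A_Ut}b=\Pi H$. By Fatou's lemma,
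$$\liminf_{\delta\to0}\|T_0\|_{\infty,\infty}\ge\|\Pi H\|_{\infty,\infty}.$$

Fix $\delta<1/2$ so small that $\gamma_{\rm opt}\le\sqrt d+1/2$ and $\|T_0\|_{\infty,\infty}>\frac12\|\Pi H\|_{\infty,\infty}$.

*Step 4: all admissible $\alpha$.* The stabilizing Riccati solutions, and hence $\|T_\alpha\|_{\infty,\infty}$, are continuous at $\alpha=0$. Choose $\mu>0$ such that $\|T_\alpha\|_{\infty,\infty}>\frac12\|\Pi H\|_{\infty,\infty}$ for $0\le\alpha<2\mu$.

Append to (11) the decoupled channel
$$\dot x_0=-\mu x_0+\mu\delta w_0,\qquad z_0=x_0.$$
By (10), the enlarged plant lies in $\mathcal P(n,k)$. Its admissible values are exactly $0\le\alpha<2\mu$. Its Riccati solutions are block diagonal, so each of its closed loops $T_\alpha$ contains the previous one as a block.

The new channel adds at most $\delta$ to $\gamma_{\rm opt}$, so $\gamma_{\rm opt}\le2\sqrt d$. The claim follows from (10). ∎

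**Proof of Theorem 4.** With $u=0$, the only nonzero impulse responses are $Re^{-Rt}$ and $e^{-t}$, in different channels. So the gain is at most $\sqrt2$, and Theorem 2 gives statement 1.

The Riccati equations decouple. For the second channel they read
$$(\alpha-2)X_2-X_2^2/N^2+1=0,\qquad (\alpha-2)Y_2-Y_2^2+1=0.$$
This channel contributes $X_2+X_2^2Y_2/N^2$ to (6). For $\alpha>2$ we have $X_2\ge(\alpha-2)N^2$ and $Y_2\ge\alpha-2$. Hence $\|T_\alpha\|_{\varepsilon(\alpha)}\to\infty$ as $\alpha\to\infty$.

The optimal LQ cost of an impulse in $w_1$ bounds the $\mathcal H_2$-norm of every closed loop from below. Thus, for every $T$ and every $\alpha>0$,
$$\alpha\|T\|_{\varepsilon(\alpha)}^2\ge\|T\|_{\mathcal H_2}^2\ge R^2\big(\sqrt{R^2+1}-R\big)\ge R/3.\tag{12}$$
So $\|T_\alpha\|_{\varepsilon(\alpha)}\to\infty$ also as $\alpha\to0$. Continuity gives statement 2.

At $\alpha=N$, substitution shows that $X_2\le N^3$ and $Y_2\le N$. The first channel contributes to (6) at most its open-loop cost, which is $R^2/(2R-N)\le N^5$. Therefore
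$$\varepsilon_*^2\le(N^5+N^3+N^5)/N\le3N^4.$$

Now suppose that $\|T\|_\varepsilon\le M\varepsilon_*$. Then $\|T\|_{\varepsilon(\alpha)}^2\le4M^2N^4$ for some $\alpha$. By (12), $\alpha\ge N/(12M^2)$, so $\alpha\ge4$ for large $N$.

Let $x_2(t)$ and $u_2(t)$ be the responses to an impulse in $w_2$. They satisfy
$$\int_0^\infty e^{\alpha t}(x_2^2+u_2^2)\,dt\le4M^2N^4\alpha,\qquad e^tx_2(t)=1+\frac1N\int_0^te^\tau u_2(\tau)\,d\tau.$$
The first relation gives $e^tx_2\in L_2$ and $e^tu_2\in L_1$. The second then forces $\int_0^\infty e^tu_2\,dt=-N$.

By the Cauchy–Schwarz inequality,
$$\int_1^\infty e^t|u_2|\,dt\le2MN^2\sqrt{\frac{\alpha}{\alpha-2}}\;e^{1-\alpha/2}\le3MN^2e^{1-N/(24M^2)}.$$
For large $N$, this is at most $N/2$. Hence
$$\|T\|_{\infty,\infty}\ge\int_0^1|u_2|\,dt\ge\frac N{2e}\ge\frac N6.$$
This proves statement 3. ∎
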